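# Predicting Whether Communication-Free Learning Converges Under Sensing Restrictions Is PSPACE-Complete for Three or More Colors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how well the convergence of Communication-Free Learning (CFL), a decentralized graph coloring algorithm for wireless networks, can be predicted when some conflicts are sensed by only one of the two devices involved. Checco and Leith proved that CFL converges with probability one on satisfiable problems with a strongly connected sensing graph, and gave a sufficient condition for other graphs. We establish limits on how far such results can be sharpened. Fix a palette of at least three colors and any rational values of the algorithm's parameters. It is then PSPACE-complete to distinguish satisfiable networks on which CFL converges with probability close to one from those on which this probability is close to zero. This holds even when the network is strongly connected apart from a single device and, for three colors, even for devices in the plane that use a constant number of transmission ranges. For strongly connected networks of $N$ devices and any fixed $\delta\in(0,1)$, it is PSPACE-complete to distinguish convergence within $\exp(N^\delta)$ iterations from convergence that needs $\exp(\Omega(N))$. We also characterize convergence with probability exactly one, and show that deciding it is $\Pi_2^p$-complete.

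## 1 Introduction

Wireless devices that interfere with one another must choose different channels or time slots, often without being able to exchange messages. Communication-Free Learning (CFL) [2] treats this as a graph coloring problem. A device keeps its color while it senses no conflict, and otherwise draws a new color at random. When hidden terminals are present a conflict may be sensed at only one of its ends, so sensing is described by a directed graph.

Checco and Leith [1] showed that CFL still finds a proper coloring, whenever one exists, if this graph is strongly connected. They bounded the time taken, and they gave a sufficient condition for networks with several strongly connected components. In their experiments some vertices were colored correctly although the condition failed, which they attributed to favorable topologies or initial colors. A network designer would therefore like two things: a sharper test of whether CFL is likely to succeed on a given network, and an estimate of how long it will take.

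We show that both tasks are as hard as any problem solvable in polynomial space, for every fixed palette of at least three colors. The first is hard as soon as one device lies outside an otherwise strongly connected network (Theorem 2). The second is hard for strongly connected networks, even if only a very rough estimate of the logarithm of the time is wanted (Theorem 3). The hard networks are always satisfiable. With three colors they can be built within the geometric interference model used in [1], with a smaller gap in the case of Theorem 3.

The hardness comes from the probabilities with which the algorithm follows its different paths. If these are ignored the picture is much simpler: on a strongly connected network a solution is never more than $N^3$ iterations away, and in general convergence with probability one has a short combinatorial characterization (Theorem 1). Nevertheless, we build networks on which CFL, from its usual random start, almost always carries out an exponentially long computation before it stops. The main tool is an *attenuator*, a path that eventually transmits persistent dissatisfaction but almost never transmits a transient.

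## 2 Related Work

Duffy, Bordenave and Leith [2] analyzed CFL with symmetric sensing and obtained an $\exp(O(N))$ bound for coloring with a fixed palette. The bound in [1] for strongly connected sensing is $\exp(O(N^4))$. Much faster convergence is known for related algorithms when the number of colors exceeds the maximum degree, both with symmetric sensing [3, 4, 5] and in unidirectional networks whose vertices can read their predecessors' colors [6]. These are guarantees for classes of networks. We know of no earlier hardness result for predicting CFL on a given satisfiable network.

Kun, Powers and Reyzin [7] proved that the existence of an equilibrium in a directed anti-coordination game is NP-complete. Convergence questions are known to be PSPACE-complete when the update rules of a distributed system [8] or the transitions of a Markov chain [9] are given by arbitrary circuits. They are also PSPACE-complete for deterministic majority dynamics on directed graphs [10]. Closest in spirit is the PSPACE-completeness of fixation problems for evolutionary games on graphs [11]. In our setting the rule is fixed and randomized, each vertex receives one bit of feedback per iteration, and the initial state is uniformly random. The reduction chooses only the network.

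Several ingredients are borrowed. Lemma 1 adapts the rotation argument of [1], and the first part of Lemma 5 adapts an argument of [2]. Our static gadgets use the crossover of [13], the forbidding paths of [14], the copying clique of [7] and the chain construction for unit disk graphs of [15]. Reducing errors by making one process much slower than the others is a familiar idea in computation with stochastic reaction networks [12].

## 3 Preliminaries

### 3.1 Coloring Problems With Sensing Restrictions

An instance is a directed *sensing graph* $G'=(V,\mathcal C)$ with $N$ vertices and no loops. An arc $u\to v$ means that $v$ senses a conflict with $u$. We write $u\leftrightarrow v$, and call the edge *mutual*, when both arcs are present.

The graph to be colored is the underlying undirected graph $G$. Thus each edge is sensed by at least one end, which is condition (A) of [1]. The palette is $\mathcal D=\{1,\dots,D\}$, and the instance is *satisfiable* if $\chi(G)\le D$. Under an assignment $x\in\mathcal D^V$, a vertex is *unsatisfied* if it has an in-neighbor of its own color.

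**Definition 1 (Closed set).** A set $W\subseteq V$ is closed if no arc enters it from $V\setminus W$.

**Definition 2 (Disk network).** In a disk network each vertex $u$ is a point of the plane with a radius $r_u$, and $u\to v$ if and only if $v\ne u$ is within distance $r_u$ of $u$.

Disk networks are the realizations of the Directed Boolean Model [16] used in [1].

### 3.2 Algorithm

CFL has parameters $a,b\in(0,1]$, which we take to be fixed rationals. Each vertex $v$ holds a distribution $p_v$ on $\mathcal D$, initially uniform. At each time $t=0,1,\dots$ all vertices independently draw colors $x_v(t)$ from their distributions. A satisfied vertex then puts all of its probability on $x_v(t)$. An unsatisfied vertex sets

$$
p_{v,c}\leftarrow(1-b)\,p_{v,c}+\frac{1}{D-1+a/b}\cdot\begin{cases}a&\text{if }c=x_v(t),\\ b&\text{otherwise.}\end{cases}
$$

Put $\gamma=\min(a,b)/(D-1+a/b)$. We use the following property throughout.

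**(P)** Given the history up to time $t$, the colors at time $t+1$ are independent. A satisfied vertex keeps its color, and an unsatisfied vertex takes each color with probability at least $\gamma$.

In particular, a properly colored closed set never changes again. Let $\tau\le\infty$ be the first time at which $G$ is properly colored.

## 4 Predicting Convergence

### 4.1 Convergence With Probability One

We first extend the convergence theorem of [1] to a component whose upstream neighbors have settled.

**Lemma 1.** Let $S$ be a strongly connected component of $G'$, and let $W$ be a closed set, disjoint from $S$, with $W\cup S$ closed. Suppose that the colors on $W$ at time $t$ extend to a proper coloring of $G[W\cup S]$. Then, whatever the history, $W\cup S$ is properly colored at time $t+N^3$ with probability at least $\gamma^{N^4}$.

*Proof.* See Appendix. ∎

This leads to an exact criterion.

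**Theorem 1.** *CFL converges with probability one if and only if every proper coloring of every closed set extends to a proper coloring of $G$. For each fixed $D\ge3$, deciding this is $\Pi_2^p$-complete, even for satisfiable instances.*

*Proof.* See Appendix. ∎

The sufficient condition of [1, Theorem 2] asks that each strongly connected component with $k$ outside in-neighbors be $(D-k)$-colorable. It implies our criterion, because each component in turn can avoid all the colors of those in-neighbors.

With two colors the probability of convergence is easy to compute.

**Corollary 1.** Let $D=2$ and let $G$ be bipartite with $k$ connected components. If $k'$ strongly connected components of $G'$ have no incoming arc, then $\Pr(\tau<\infty)=2^{k-k'}$.

*Proof.* By Lemma 1 and color symmetry, these $k'$ components settle independently and uniformly on one of their two proper colorings. Exactly $2^k$ of the $2^{k'}$ outcomes extend to $G$. For such an outcome each later component has a unique compatible coloring, which it reaches by Lemma 1. ∎

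### 4.2 Convergence With High Probability

The criterion of Theorem 1 rejects a network even if its probability of failure is negligible. Our main result concerns the more useful question of whether convergence is likely. In the next two theorems the input is promised to satisfy one of the two alternatives.

**Theorem 2.** *Fix $D\ge3$ and $a,b$. For satisfiable instances, deciding whether $\Pr(\tau<\infty)\ge2/3$ or $\Pr(\tau<\infty)\le1/3$ is PSPACE-complete. For some $\xi>0$ it remains so under all of the following restrictions together:*

1. *The thresholds are $1-2^{-N^\xi}$ and $2^{-N^\xi}$.*
2. *$\chi(G)=D$, and $G'$ consists of a strongly connected graph and one further vertex, which has $D$ incoming arcs and no outgoing arc.*
3. *If $D=3$, then $G'$ is a disk network of bounded degree, given with its coordinates. Its radii come from a finite subset of $[0.6,1.1]$ that depends only on $a$ and $b$.*

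*Proof.* See Appendix. ∎

These networks are one arc away from the hypothesis of [1, Theorem 1]. Making any edge at the extra vertex mutual leaves $G$ unchanged and raises the probability of convergence to one.

**Corollary 2.** Fix $D\ge3$ and $a,b$. Unless PSPACE equals the polynomial hierarchy, no condition decidable in that hierarchy holds for all satisfiable instances with $\Pr(\tau<\infty)\ge1-2^{-N^\xi}$ and fails for all those with $\Pr(\tau<\infty)\le2^{-N^\xi}$.

The conditions of [1] are in NP. Corollary 2 applies to them, and to any refinement that can be evaluated in polynomial time with access to chromatic numbers of subgraphs.

### 4.3 Convergence Time

For strongly connected networks only the time is in question. One might hope to replace the worst-case bound of [1] by a bound tailored to the instance. Unless P = PSPACE, no such bound can be both efficiently computable and even roughly tight.

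**Theorem 3.** *Fix $D\ge3$ and $a,b$. There is $\mu>0$ such that the following holds for every fixed $\delta\in(0,1)$. For satisfiable instances with $G'$ strongly connected and $N$ sufficiently large, it is PSPACE-complete to decide whether*

$$
\Pr\big(\tau\le\exp(N^\delta)\big)\ge\tfrac23\qquad\text{or}\qquad\Pr\big(\tau\le\exp(\mu N)\big)\le\tfrac13 .
$$

*For $D=3$ and $\delta>1/2$ this also holds for disk networks as in Theorem 2(3).*

*Proof.* See Appendix. ∎

## 5 Networks That Compute

We store bits in the colors of some vertices and let a subgraph, the controller, work out which bit should change next. The controller requests a change by leaving a certain vertex with no free color. The difficulty is that the controller also runs CFL, so after each change it may issue false requests for a long time before it settles. We therefore pass every request through a path that filters out transients.

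### 5.1 Attenuators

Let $K$ be the constant chosen in Lemma 4. It depends only on $\gamma$, and $K+2$ is a multiple of 5.

**Definition 3 (Attenuator).** An attenuator with $L$ stages is the path formed by

$$
h_{j-1}\to u_{j,1}\to\cdots\to u_{j,K}\to y_j\leftrightarrow h_j,\qquad j=1,\dots,L.
$$

Stage $j$ consists of $u_{j,1},\dots,u_{j,K},y_j,h_j$. The *input* is $h_0$ and the *output* is $h_L$. Only the input may have in-neighbors other than those shown.

The mutual edges are there for the geometric construction. In a disk network the radius strictly decreases along each one-way arc, and a mutual edge lets it increase again.

### 5.2 Machine Networks

Let $f_0,\dots,f_n$, and optionally a further function $f_*$, be Boolean functions on $\{0,1\}^n$ given by circuits.

**Definition 4 (Machine network).** A machine network for these functions consists of:

- a vertex $z_i$, called an *alarm*, for each function $f_i$;
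- for $0\le i\le n$, disjoint attenuators with input $z_i$ and with output $q_i$, called a *register*, where attenuator $0$ has $L_0\ge L$ stages and the others have $L$;
- a *controller* $H$, which is a connected graph on $m$ further vertices whose edges are all mutual.

The only other arcs go from registers to $H$, and from $D$ vertices of $H$ to each alarm. The *word* $s\in\{0,1\}^n$ of an assignment has $s_i=1$ exactly when $q_i$ and $q_0$ have the same color. We require:

**(H)** Every coloring of the registers extends to a coloring of $H$ that satisfies all vertices of $H$. In every such extension, and for every alarm $z_i$, the in-neighbors of $z_i$ use all $D$ colors if and only if $f_i(s)=1$.

Apart from $z_*$, which has no outgoing arc, a machine network is strongly connected. Controllers are obtained from a standard type of gadget.

**Lemma 2.** Fix $D\ge3$. Let $R\subseteq\mathcal D^k$ be invariant under permutations of the colors and be given by a nondeterministic circuit. In polynomial time one can construct a connected graph $F$ with $k$ distinct terminals such that the restrictions to the terminals of the proper $D$-colorings of $F$ form exactly $R$.

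*Proof.* See Appendix. ∎

To build a controller, take input terminals $t_0,\dots,t_n$ and $D$ output terminals for each alarm. Read a word $s$ from the input terminals as from the registers. Let $R$ require that the output terminals of $z_i$ use all colors exactly when $f_i(s)=1$, and let $F$ be the resulting graph. Add arcs from the output terminals to their alarms.

For each $0\le i\le n$, add a clique of $D-1$ vertices, each joined to $t_i$ and each receiving an arc from $q_i$. This *copying clique* can be colored without conflict exactly when $t_i$ and $q_i$ have the same color. So $F$ together with these cliques satisfies (H).

### 5.3 The Program

Fix a deterministic polynomial-space Turing machine that decides a PSPACE-complete language, and an input of length $\ell$. Encode its configurations as bit strings of one polynomial length. Let $A_0$ be the initial configuration and $\operatorname{next}$ the successor map, defined arbitrarily on malformed strings.

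A word has the form $s=(\kappa,\phi,A,B)$, with a *key* $\kappa\in\{0,1\}^\ell$, a bit $\phi$, and two configuration strings $A,B$. The following rules define $\nu(s)\in\{1,\dots,n,\mathrm{acc},\mathrm{rej}\}$, which is either the position of a bit to flip or a verdict.

1. Suppose $\kappa\ne1^\ell$. Flip the first bit at which $(\phi,A)$ differs from $(0,A_0)$. If there is none, flip the first zero of $\kappa$.
2. Suppose $\kappa=1^\ell$ and $\phi=0$. If $A$ is a halting configuration, return its verdict. Otherwise flip the first bit at which $B$ differs from $\operatorname{next}(A)$. If there is none, flip $\phi$.
3. Suppose $\kappa=1^\ell$ and $\phi=1$. Flip the first bit of $A$ at which it differs from $B$. If there is none, flip $\phi$.

From any word with $\kappa\ne1^\ell$, these rules initialize the machine, simulate it and return the correct verdict. No word can repeat, so there are fewer than $2^n$ flips.

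For $1\le i\le n$ let $f_i(s)=1$ exactly when $\nu(s)=i$. We use two types of machine network.

- **Type I:** $f_0\equiv0$, and $f_*(s)=1$ exactly when $\nu(s)=\mathrm{rej}$.
- **Type II:** there is no $f_*$, and $f_0(s)=1$ exactly when $\nu(s)=\mathrm{rej}$.

Both types are satisfiable, whatever the true verdict. Indeed, color the registers according to a word with $\kappa=1^\ell$, $\phi=0$ and $A$ any accepting configuration. All the functions vanish on this word, so (H) lets us color the controller and the alarms. The remaining vertices have degree two and can be colored greedily. A register and its copying clique form a $D$-clique, so $\chi(G)=D$.

## 6 Realization by Disk Networks

We use two known facts.

- There is a connected plane graph, the *crossover*, with terminals $u,v,u',v'$ in this order on its outer face. A 3-coloring of the terminals extends to a proper 3-coloring of it exactly when $x_u=x_{u'}$ and $x_v=x_{v'}$ [13].
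- A planar graph of maximum degree four can be drawn, in polynomial time and area, with its vertices at integer points and its edges along internally disjoint grid paths [17].

**Lemma 3.** Let $D=3$. There is an integer $P\ge n$, polynomial in the size of the circuits for the functions $f_i$, with the following property. For any integers $1\le g\le g_0$ one can construct, in time polynomial in $P$ and $g_0$, a machine network with

$$
m\le Pg_0,\qquad L=2g^2+2g+1,\qquad L_0=2g_0^2+2g_0+1
$$

that is a disk network of bounded degree. Its radii belong to a fixed set of $K+4$ values in $[0.6,1.1]$.

The point is that enlarging a drawing increases the size of the controller linearly, while the room available for attenuators grows quadratically.

*Proof.* **Planar layout.** Start with the graph $F$ of Section 5.2 and label its edges "$\ne$". For each alarm $z_i$ add a node, called a *junction*. Join it by edges labeled "$=$" to the three output terminals of $z_i$ and, if $i\ne *$, to $t_i$. These edges carry the terminals' colors to the junction, where no constraint is imposed for now.

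Draw this graph with polynomially many crossings, each between two edges. Replace each crossing by a crossover whose edges are labeled "$\ne$". An edge that is cut into pieces keeps its label on one piece and has "$=$" on the others. Next replace each non-junction vertex of degree greater than three by a path of "$=$" edges, whose vertices inherit one edge each in the order of the drawing.

These steps preserve the relation $R$ among the colors carried to the junctions. The part of the graph outside the junctions stays connected. The whole graph is now planar with maximum degree four, so we can draw it on the grid. Let $\Lambda=0.8(K+2)$, an integer that is at least 4, and scale the drawing by $10(2g_0+1)\Lambda$.

**Edges.** Put sites at the integer points along each edge. A site holds one or two devices of radius $1.1$, and each non-junction vertex is a site with one device. Use the multiplicities $1,2,1,\dots,2,1$ along an "$=$" edge and $1,2,1,\dots,2,1,1$ along a "$\ne$" edge. If the number of steps has the wrong parity, replace three unit steps at the middle of a scaled grid segment by four steps of length $3/4$.

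Consecutive sites are at distance at most 1, and other pairs of sites are at distance at least $\sqrt2$. So two devices sense each other exactly when their sites are equal or consecutive. With three colors, a pattern $1,2,1$ can be properly colored exactly when its ends agree. Hence each chain enforces exactly its label.

**Alarms.** Take a junction as the origin and put its alarm there. Let the three chains from the output terminals end one step early, at single devices at distance 1 from the origin. The alarm will have radius less than 1, so these devices have one-way arcs to it. Give $z_*$ radius $0.6$. At every other junction, rotate the coordinates so that the edge leading to $t_i$ leaves to the east.

**Attenuators.** Starting at the alarm, follow a path whose steps have length $\Lambda$. Take one step east, and then repeat the following $g$ times: $g$ steps north, one east, $g$ south, one east. For attenuator $0$ use $g_0$ in place of $g$. The path has $2g^2+2g+1$ steps and ends at $(X,0)$, where $X=(2g+1)\Lambda$. By the choice of scale it is far from the other junctions, their attenuators and all unrelated edges.

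Put one stage on each step. The successive distances $d_1>\dots>d_{K+2}$ from $h_{j-1}$ to $h_j$ form the arithmetic progression from $0.9$ to $0.7$, whose sum is $\Lambda$. Let $\varepsilon=0.1/(K+1)$ be half the common difference. The vertex at the start of the gap $d_k$ has radius $d_k+\varepsilon<1$, and the register has radius $0.9+\varepsilon$.

Each vertex then covers its successor, and only $h_1,\dots,h_L$ cover their predecessors. Nonconsecutive vertices are at distance at least $\sqrt{0.7^2+0.9^2}>1.1$. Apart from the alarm, all these vertices are at distance more than $1.3$ from the three incoming chains. So the arcs are exactly those of Definition 3.

**Registers.** The register is at $(X,0)$. Put its copying clique, two devices of radius $0.6$, at $(X+0.7,0)$. Start the chain leading to $t_i$ at $(X+1,0)$, and move its first device to $(X+1.2,0)$. The register has one-way arcs to the clique, and the clique has mutual edges to that first device. No other arcs are created or lost.

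The chains and copying cliques form a connected controller that satisfies (H). Its size is at most a polynomial times $g_0$, and all degrees are bounded. Finally, every distance comparison involving a doubled site has constant slack, so coincident devices can be moved slightly apart. ∎

## 7 Conclusions

The sufficient conditions of [1] can be sharpened to an exact criterion for convergence with probability one. For three or more colors that criterion is $\Pi_2^p$-complete, while predicting likely convergence, or its time scale, is PSPACE-complete. Within the setting of Theorem 2, one device outside a strongly connected network and three colors are the fewest for which predicting convergence is hard, by [1, Theorem 1] and Corollary 1.

These are worst-case results. They do not conflict with the good performance on random and measured topologies reported in [1]. Our number of radii is constant but large, and we leave open whether two suffice. We also leave open whether Theorem 3 holds when all sensing is mutual.

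## Appendix: Proofs

We first prove the combinatorial statements, and then analyze CFL on machine networks.

*Proof of Lemma 1.* The colors on $W$ never change. Let $\alpha$ be a proper extension of them to $W\cup S$. A *move* gives a chosen color to one unsatisfied vertex of $S$ and leaves the rest of $S$ unchanged. By (P), any move is made in one iteration with probability at least $\gamma^N$. It suffices to show that, while $S$ contains an unsatisfied vertex $v$, at most $N^2$ moves increase the number of vertices that agree with $\alpha$.

If $x_v\ne\alpha_v$, one move does this. Otherwise take $u\to v$ with $x_u=x_v$. Then $x_u=\alpha_v\ne\alpha_u$, so $u\in S$. Choose a simple cycle $v=v_1\to\dots\to v_r=u\to v$ in $S$.

Regard the colors of $v_2,\dots,v_r$ as pebbles and $v_1$ as a hole. Repeatedly let the vertex at the hole copy the color of its successor. This moves one pebble backward and moves the hole to the successor, which is now unsatisfied. The pebbles move in turn, so after $r(r-1)$ moves each has gone once around the cycle.

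Just before the last of these moves the hole is at $u$, and $v_2,\dots,v_{r-1}$ hold their own pebbles. The vertex $v$ holds the pebble of $u$, whose color is also the original color of $v$. Replace the last move by giving $u$ the color $\alpha_u$. The net effect is to correct $u$ and change nothing else. ∎

*Proof of Lemma 2.* Write a 3-CNF formula with variables $e_{j,c}$ and auxiliary variables. Its solutions, restricted to the $e_{j,c}$, should be exactly the encodings of members of $R$, where $e_{j,c}$ is true if and only if coordinate $j$ equals $c$.

Take a $D$-clique. Since $R$ is invariant, we may name the colors after the vertices of this clique. Joining a vertex to part of the clique restricts it to a list of colors. Represent each variable and its negation by two adjacent vertices with list $\{1,2\}$, where 1 means true.

For a literal vertex $e$, a vertex $v$ and a color $c$, consider a path from $e$ to $v$ whose interior vertices have the following lists, in order:

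$$
\{2,3\},\{3,1\}\ \text{ if }c=1;\qquad \{2,3\},\{3,1\},\{1,2\}\ \text{ if }c=2;\qquad \{2,c\}\ \text{ if }c\ge3 .
$$

If $e$ has color 2, the last interior vertex is forced to take color $c$. If $e$ has color 1, that vertex can take either color in its list. So the path forbids color $c$ at $v$ when $e$ is false, and imposes nothing else.

For each clause take a vertex with list $\{1,2,3\}$, and forbid color $c$ there when the $c$-th literal is false. At terminal $j$, forbid color $c$ when $e_{j,c}$ is false. The resulting graph is connected and has the required colorings. ∎

*Proof of Theorem 1.* Suppose that some proper coloring of a closed set does not extend to $G$. It is drawn at time 0 with positive probability, and then it never changes, so CFL fails.

Conversely, suppose that the criterion holds. Order the strongly connected components $S_1,S_2,\dots$ so that each $W_k=S_1\cup\dots\cup S_k$ is closed, and put $W_0=\emptyset$. Once $W_k$ is properly colored, its coloring extends to $W_{k+1}$. Repeated use of Lemma 1 shows that $W_{k+1}$ then becomes properly colored almost surely.

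The criterion has the form "for all, there exists", so it is in $\Pi_2^p$. For hardness we reduce from the truth of $\forall s\,\exists y\,\varphi(s,y)$ [18]. We may assume that $\varphi$ is satisfiable, by taking its disjunction with a new universal variable.

Apply Lemma 2 to the relation on $t_0,\dots,t_n$ saying that their word $s$ satisfies $\exists y\,\varphi(s,y)$, and make all edges mutual. Attach vertices $q_0,\dots,q_n$, with no incoming arcs, through copying cliques. This instance is satisfiable. Its closed sets are $V$ and the subsets of $\{q_0,\dots,q_n\}$, so the criterion holds exactly when the formula is true. ∎

From now on $D\ge3$. Constants depend only on $D$, $a$ and $b$ unless stated otherwise.

**Lemma 4.** There are constants $K$, $C$ and $\theta<1$, with $5\mid K+2$, such that every attenuator with $L$ stages has a potential $\Psi\ge0$, a function of its colors, with the following properties.

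1. $\Psi=0$ if all vertices of stages $1,\dots,L$ are satisfied, and $\Psi\ge1$ otherwise. If the output is unsatisfied then $\Psi\ge2^L$.
2. $\Psi\le C2^j$ if all vertices of stages $j+1,\dots,L$ are satisfied. In particular $\Psi\le C2^L$ always.
3. Let $I_0(t)$ indicate that the input is unsatisfied at time $t$. Given the history up to time $t$,
$$\mathbb E\,\Psi(t+1)\le\theta\,\Psi(t)+4I_0(t).$$

*Proof.* Put $M=\lceil2/\gamma\rceil$, $\eta=\gamma/(2M)$ and $\lambda=(1+\eta)^{1/M}$. For $1\le j\le L$ let

$$
\Phi_j=\sum_{k=1}^K\lambda^k\,\mathbf 1[u_{j,k}\text{ is unsatisfied}],\qquad I_j=\mathbf 1[y_j\text{ or }h_j\text{ is unsatisfied}].
$$

Primes denote values at the next time, and expectations are conditional on the history. We claim that

$$
\mathbb E\,\Phi_j'\le(1-\eta)\Phi_j+2I_{j-1},\qquad \mathbb E\,I_j'\le(1-\gamma)I_j+\lambda^{-K}\Phi_j. \tag{1}
$$

Write $u_k=u_{j,k}$ and $u_0=h_{j-1}$. A change of color at $u_0$ requires $I_{j-1}=1$. It affects only the first term of $\Phi_j'$, which is at most $\lambda\le2$. So for the first inequality it suffices to prove $\mathbb E\,\Phi'_j\le(1-\eta)\Phi_j$ with $u_0$ held at its current color.

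Consider a maximal run $u_{i+1},\dots,u_{i+r}$ of unsatisfied vertices among $u_1,\dots,u_K$. Let $w=\lambda^{i+1}+\dots+\lambda^{i+r}$ be its weight. The vertices $u_i,\dots,u_{i+r}$ share one color, and $u_{i+r+1}$ has a different color. If $i+r=K$, we introduce a fictitious satisfied vertex $u_{K+1}$ of a different color, which can only increase our estimate. Both $u_i$ and $u_{i+r+1}$ keep their colors.

Give the edge $u_{k-1}u_k$ weight $\lambda^k$. Let $w'$ be the total weight of those of the $r+1$ edges between $u_i$ and $u_{i+r+1}$ that are monochromatic at the next time. Edges belonging to no run stay properly colored, so $\Phi'_j$ is at most the sum of $w'$ over the runs.

*Case $r\le M$.* The two ends differ, so at most $r$ of the edges are monochromatic. With probability at least $\gamma$, the vertex $u_{i+1}$ takes a color different from both ends, and then at most $r-1$ are. Since $w\ge r\lambda^{i+1}$,

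$$
\mathbb E\,w'\le\lambda^{i+r+1}(r-\gamma)\le\lambda^M(1-\gamma/M)\,w=(1+\eta)(1-2\eta)\,w\le(1-\eta)\,w .
$$

*Case $r>M$.* Each edge has an unsatisfied end, which takes any given color with probability at most $1-2\gamma$. The last $M$ terms of $w$ show that $\lambda^{i+r+1}\le\lambda^Mw/M\le\gamma w$. Hence

$$
\mathbb E\,w'\le(1-2\gamma)(1+\gamma)\,w\le(1-\eta)\,w .
$$

This proves the first inequality in (1).

The second is trivial if $u_K$ is unsatisfied, since then $\lambda^{-K}\Phi_j\ge1$. If $u_K$ is satisfied and $I_j=0$, then $I'_j=0$. If $I_j=1$, then $y_j$ is unsatisfied, because its edge to $h_j$ is mutual. With probability at least $\gamma$ it avoids the next colors of both its neighbors, and then $I'_j=0$.

Now put $\beta=8/\gamma$, choose $K$ with $5\mid K+2$ and $\beta\lambda^{-K}\le\eta/2$, and define

$$
\Psi=\sum_{j=1}^L2^j(\Phi_j+\beta I_j).
$$

In the bound that (1) gives for $\mathbb E\,\Psi'$, the coefficient of $\Phi_j$ is at most $2^j(1-\eta/2)$. For $j\ge1$ the coefficient of $I_j$ is at most $2^j(\beta(1-\gamma)+4)=2^j\beta(1-\gamma/2)$. The coefficient of $I_0$ is 4. This proves property 3 with $\theta=1-\eta/2$. Properties 1 and 2 hold with $C=2(K\lambda^K+\beta)$. ∎

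We need two consequences. By property 3, $\Psi(t)-4\sum_{t'<t}I_0(t')$ is a supermartingale. Stop it at the earlier of a stopping time $\sigma\ge t$ and the first time from $t$ on at which the output is unsatisfied. Truncating these times and passing to the limit gives, conditionally on the history up to $t$,

$$
\Pr(\text{output unsatisfied at some time in }[t,\sigma])\le2^{-L}\Big(\Psi(t)+4\,\mathbb E\sum_{t\le t'<\sigma}I_0(t')\Big). \tag{2}
$$

Also $\mathbb E\,\Psi(t)\le C2^L\theta^t+4t$. So for fixed times $t\le t_1$, without conditioning,

$$
\Pr(\text{output unsatisfied at some time in }[t,t_1])\le C\theta^t+4t_12^{-L}. \tag{3}
$$

For attenuator $0$ of a machine network these hold with $L_0$ in place of $L$.

**Definition 5 (Calm).** A machine network is *calm with word $s$* if its word is $s$ and the following vertices are satisfied: all registers, all vertices of $H$, and, for every $i$ with $f_i(s)=0$, the alarm $z_i$ and all vertices of its attenuator (if it has one).

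In a calm network, every alarm with $f_i(s)=1$ is unsatisfied, by (H). The network stays calm, with the same word, until a register $q_i$ with $f_i(s)=1$ becomes unsatisfied.

**Lemma 5.** There is an integer $T=O(2^nN\gamma^{-2m})$ with the following property. Given any history up to time $t$, with probability at least $1-2^{-n}$ there is a time in $[t,t+T]$ at which the network is calm or some register is unsatisfied.

*Proof.* Stop the process as soon as a register is unsatisfied. Until then the register colors are fixed. Let $\alpha$ be an extension of them to $H$, as given by (H).

Consider the event that every unsatisfied vertex $v$ of $H$ always chooses $\alpha_v$. On this event, a vertex $v$ that has color $\alpha_v$ at some time is satisfied at all later times. To see this, suppose that $v$ conflicts with an in-neighbor $u$ at the next time. Then $u\in H$, and its color $\alpha_v$ differs from $\alpha_u$. So one step earlier $u$ had that same color and was satisfied. This is impossible, because the edge $uv$ is mutual.

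Hence each vertex of $H$ is unsatisfied at most twice on this event. So, with probability at least $\gamma^{2m}$, within $2m$ iterations either $H$ is satisfied or the process has stopped. The expected time for this is therefore at most $2m\gamma^{-2m}$, and afterwards $H$ does not change.

Each alarm with $f_i(s)=0$ then has a free color. It finds one in expected time at most $1/\gamma$ and keeps it. By Lemma 4, the probability that the process is still running $t'$ iterations later and that this alarm's attenuator has an unsatisfied vertex is at most $C2^{L'}\theta^{t'}$, where $L'$ is its number of stages. So the attenuator becomes satisfied in expected time $O(L')$, and it stays satisfied.

The expected time until the network is calm or the process stops is thus $O(N\gamma^{-2m})$. Markov's inequality completes the proof. ∎

We now consider networks of Type I or II, for inputs of length $\ell\to\infty$, with

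$$
m+n+\log N=o(L). \tag{4}
$$

Then $T=2^{o(L)}$. Recall also that $n>\ell$.

**Lemma 6.** Assume (4), and let $\ell$ be large. Suppose that the network is calm with word $s$, where $\nu(s)=i\in\{1,\dots,n\}$, and let $s'$ be $s$ with bit $i$ flipped. Let $\sigma$ be the first later time at which either the network is calm with word $s'$ (*success*) or a register other than $q_i$ is unsatisfied (*failure*). Whatever the history, the expected wait for $\sigma$ is $\exp(O(L))$, and the probability of failure is $O(nT2^{-L})$.

*Proof.* Before $\sigma$ the word is always $s$ or $s'$. Call a time before $\sigma$ *idle* if the network is calm, necessarily with word $s$, and *busy* otherwise. We will bound the number of busy times. This needs care, since further conflicts arriving at $q_i$ can flip the bit back and disturb the controller again.

*Claim.* There is a constant $p>0$ such that the following hold at any time $t<\sigma$, whatever the history.

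- (a) With probability at least $p$, either $\sigma$ or an idle time occurs in $[t,t+T+1]$.
- (b) If $q_i$ is unsatisfied at time $t$, then with probability at least $p$ we have $\sigma\le t+T+1$.

To prove this, fix a constant integer $d$ with $C2^{-d}\le1/4$, and consider the path from $h_{L-d}$ to $h_L=q_i$ in attenuator $i$. Prescribe new colors for its unsatisfied vertices, working backward from $q_i$. Each avoids the new color of its successor and the current color of its predecessor on the path. Every monochromatic edge has an unsatisfied end, so the path becomes properly colored.

If $q_i$ is unsatisfied then so is its predecessor $y_L$, and any color may therefore be prescribed for $q_i$. In that case we choose one that makes the word $s'$.

The prescribed colors are drawn with probability at least $\gamma^{d(K+2)+1}$. Suppose that they are. Then the last $d$ stages are satisfied at time $t+1$, so $\Psi(t+1)\le2^L/4$. By (2), the probability that $q_i$ is unsatisfied at some time in $[t+1,t+T+1]$ is at most $1/4+4T2^{-L}\le1/2$.

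Combining this with Lemma 5, with probability at least $1/4$ the register $q_i$ stays satisfied throughout that interval, and within it either another register becomes unsatisfied or the network becomes calm with the word it had at time $t+1$. This proves both parts of the claim, with $p=\gamma^{d(K+2)+1}/4$.

*Idle periods.* An idle period ends exactly when $q_i$ becomes unsatisfied. At an idle time $z_i$ is unsatisfied. Moreover, if $u$ is unsatisfied and $u\to v$, then with probability at least $\gamma$ the next colors of $u$ and $v$ agree, making $v$ unsatisfied. Applying this along the attenuator, $q_i$ is unsatisfied $(K+2)L$ iterations after any idle time with probability at least $\gamma^{(K+2)L}$. So each idle period has conditional expected length $\exp(O(L))$.

*Busy times.* Let $Z$ be the number of busy times. From any time before $\sigma$, apply (a), wait for the idle period to end if necessary, and apply (b). This shows that, with probability at least $p^2$, at most $2T+2$ busy times remain. Hence

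$$
\mathbb E\,Z\le(2T+2)/p^2 .
$$

Each idle period is followed by a busy time, so there are at most $Z$ idle periods. The expected wait for $\sigma$ is therefore $O(T)\exp(O(L))=\exp(O(L))$.

*Failure.* Each attenuator other than attenuator $i$ starts with $\Psi=0$, and its input is satisfied at every idle time. By (2), its output becomes unsatisfied by time $\sigma$ with probability at most $4\cdot2^{-L}\,\mathbb E\,Z$. Summing over these $n$ attenuators completes the proof. ∎

**Lemma 7.** Assume (4). With probability $1-O(2^{-\ell})$, at some time between $L$ and $\exp(O(L))$ the network is calm with a word $s$ for which $\nu(s)$ is the verdict of the Turing machine on its input.

*Proof.* Give each vertex its own independent source of randomness. By induction on $t$, the color $x_v(t)$ depends only on the sources at vertices that have a directed path of at most $t$ arcs to $v$. For $v=q_i$ and $t=L$, these vertices all lie in attenuator $i$. So the register colors at time $L$ are independent, and by color symmetry they are uniform. The key at time $L$ is therefore $1^\ell$ with probability $D^{-\ell}$.

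By (3) and (4), the probability that some register is unsatisfied during $[L,L+T]$ is $2^{-\Omega(L)}$. By Lemma 5, with probability $1-O(2^{-\ell})$ the network thus becomes calm during this interval, with a word whose key is not $1^\ell$.

From that word the program of Section 5.3 reaches the correct verdict in fewer than $2^n$ flips. Apply Lemma 6 to each flip in turn, stopping at the first failure. The total probability of failure is $O(2^nnT2^{-L})=2^{-\Omega(L)}$. The total expected time is $2^n\exp(O(L))=\exp(O(L))$. By Markov's inequality, this bound is exceeded by a factor $2^n$ with probability at most $2^{-n}$. ∎

*Proof of Theorems 2 and 3.* **Parameters.** Fix an integer $\rho\ge2$. For general networks use the controller of Section 5.2, with $L=(m+n)^2$ and $L_0=L^\rho$. For disk networks use Lemma 3 with $g=P^{\rho+1}$ and $g_0=P^{2\rho}$, so that

$$
m\le P^{2\rho+1},\qquad L=\Theta(P^{2\rho+2}),\qquad L_0=\Theta(P^{4\rho}).
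$$

In both cases the construction takes polynomial time, (4) holds, and $m+nL=o(L_0)$. By padding the input we may assume that $\ell$ is large, and then $L_0\le N\le(K+3)L_0$. As shown in Section 5.3, $\chi(G)=D$.

**Hardness in Theorem 2.** Use Type I with $\rho=2$, and suppose that the event of Lemma 7 occurs. If the verdict is acc, all the functions vanish, so the calm network is properly colored. If the verdict is rej, only $f_*$ is nonzero. Then the closed set $V\setminus\{z_*\}$ is properly colored and never changes, while the in-neighbors of $z_*$ use all $D$ colors. So $\tau=\infty$.

Since $N$ is polynomial in $\ell$, the error probability $O(2^{-\ell})$ is at most $2^{-N^\xi}$ for some $\xi>0$. Restrictions 2 and 3 hold by construction.

**Hardness in Theorem 3.** Use Type II, which is strongly connected. If the verdict is acc, Lemma 7 gives $\tau\le\exp(O(L))$ with probability $1-o(1)$. We have $L\le N^{1/\rho}$ for general networks and $L=O(N^{1/2+1/(2\rho)})$ for disk networks. So this time is at most $\exp(N^\delta)$ once $\rho$ is large enough, provided that $\delta>1/2$ in the case of disk networks.

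If the verdict is rej, then with probability $1-o(1)$ the network reaches, at a time no earlier than $L$, a calm state in which only $f_0$ is nonzero. It has not converged before then, since proper colorings are absorbing. It remains calm, with $z_0$ unsatisfied, until $q_0$ becomes unsatisfied. By (3), the probability that $q_0$ is unsatisfied at some time in $[L,2^{L_0/2}]$ is at most

$$
C\theta^L+4\cdot2^{-L_0/2}=o(1).
$$

Hence $\tau>2^{L_0/2}\ge\exp(\mu N)$ with probability $1-o(1)$, where $\mu=(\ln2)/(2K+6)$.

**Membership in PSPACE.** Take the closed sets $W_k$ from the proof of Theorem 1, and at each time consider the largest $k$ for which $W_k$ is properly colored. Call the time *live* if $W_k\ne V$ and its coloring extends to $W_{k+1}$. By Lemma 1, the expected number of live times is at most $N^4\gamma^{-N^4}$. If $\tau<\infty$, every time before $\tau$ is live. So

$$
\Pr(t<\tau<\infty)\le N^4\gamma^{-N^4}/t .
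$$

For both theorems it therefore suffices to approximate $\Pr(\tau\le t)$ within $1/20$ for a given $t\le2^{\operatorname{poly}(N)}$.

Round the distributions $p_v$ to polynomially many bits after each update. Along a common history of colors the updates do not amplify errors, so the errors grow at most linearly with time. With enough bits, the law of the first $t$ iterations changes by at most $1/40$ in total variation.

The rounded process is a Markov chain with $2^{\operatorname{poly}(N)}$ states whose transition probabilities are computable in polynomial time. Entries of the $t$-th power of its transition matrix can be evaluated by recursive repeated squaring. The recursion has polynomial depth. Each level at most doubles the error in the maximum row-sum norm and adds its own rounding error, so polynomial precision keeps the total error below $1/40$. The computation therefore uses polynomial space. ∎
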